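# Accelerated Search along Sparse Directions with a Non-Euclidean Prox-Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth convex function of $n$ variables is to be minimized from directional derivatives, given that a solution lies within distance $R$ of the starting point in the 1-norm. Put $K=LR^2/\varepsilon$. The method of Vorontsova, Gasnikov and Gorbunov uses $\tilde O(\sqrt{nK})$ derivatives along dense random directions. This paper asks how many nonzero entries the directions need.

For $K\le n^3$, a method with $s$-sparse directions is constructed that uses $\tilde O(nK^{1/3}/s+\min\{K,\sqrt{nK}\})$ derivatives and $\tilde O(nK^{1/3})$ arithmetic operations. For $n\le K\le n^3$, the number of derivatives is optimal up to logarithms among zero-respecting methods. For $s=1$ only coordinate-wise smoothness is needed. The result is then a coordinate descent whose error after $N$ passes over the coordinates is $\tilde O(LR^2/N^3)$, instead of the usual accelerated $O(LR^2/N^2)$. This case allows separable regularizers or a 1-norm ball constraint.

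*Keywords:* directional search, coordinate descent, linear coupling, non-Euclidean prox-structure, sparse directions.

## 1. Introduction

The method ACDS of [1] couples a Euclidean gradient step with a mirror step in the 1-norm. It gains a factor of about $\sqrt n$ because a random unit vector has a small $\infty$-norm. Its number of oracle calls is now known to be optimal up to logarithms over a range of accuracies [2]. At lower accuracy, the non-accelerated variant [3] is better.

This argument needs dense directions, so each call is accompanied by order $n$ operations. For a coordinate vector all $p$-norms equal one, and the argument gives nothing beyond Euclidean accelerated coordinate descent [4, 5]. It is natural to ask how sparse the directions can be before the gain is lost, and whether a non-Euclidean prox-structure helps coordinate directions at all.

It is shown below that $n^{1/3}$ nonzero entries suffice throughout the range where ACDS is optimal. With a single nonzero entry, the prox-structure improves the *exponent* of convergence from 2 to 3.

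The closest earlier results concern full gradients. For Euclidean-smooth functions on the 1-norm ball, the exponent 3 was recently obtained in [6, 7], and for quadratics in [8]. The method of [6] stores all cuts and solves many linear programs per step. The corresponding exponent for matrix games was obtained in [9], where improving the running time is left open. The present method needs nearly linear memory and nearly linear work per pass.

The construction uses linear coupling [10] with two changes. The gradient step is replaced by a proximal step in the local metric of the mirror iterate, which plain coordinate descent computes cheaply. When the gradient is too large for the local metric to be trusted, only one of the two coupled steps is made. A scalar test picks a step that lowers the potential by a constant, so this happens rarely.

Several ingredients are borrowed. Accelerated inexact proximal steps come from [11, 12], the prox-function from [13], importance sampling of coordinates from [14], and the sparse measurements are the CountSketch of [15]. Charging exceptional iterations to a bounded quantity also underlies [6, 9], and [9] uses local norms of the entropy as well.

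## 2. Problem statement

Consider the problem
$$
F(x)=f(x)+\sum_{i=1}^n\psi_i(x_i)\to\min_{x\in\mathbb R^n},\qquad n\ge2. \tag{1}
$$
Here $f$ is convex and differentiable on $\mathbb R^n$, and the $\psi_i$ are known proper closed convex functions. The starting point is $0$. Some minimizer $x^*$ satisfies $\|x^*\|_p\le R$, where $p=1$ unless stated otherwise. Write $F^*=F(x^*)$.

Let $e_i$ be the coordinate vectors. Two smoothness constants will be used:
$$
|\partial_if(x+te_i)-\partial_if(x)|\le L_1|t|,\qquad \|\nabla f(x)-\nabla f(y)\|_2\le L_2\|x-y\|_2 .
$$
The point $x+v$ is a convex combination of the points $x+\|v\|_1\operatorname{sign}(v_i)e_i$, so
$$
f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac{L_1}2\|v\|_1^2. \tag{2}
$$
Thus $L_1$ is also the smoothness constant in the 1-norm, and the best constants satisfy $L_2/n\le L_1\le L_2$. Put $K_j=L_jR^2/\varepsilon$. A tilde hides powers of $\ln n$.

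A call to the *$s$-sparse oracle* returns $\langle\nabla f(x),v\rangle$ for a chosen point $x$ and a chosen $v$ with at most $s$ nonzero entries. Operation counts include writing the directions and updating the query point. An elementary function or a one-dimensional proximal map counts as one operation.

The role of the uniform direction in [1] is played by a *sketch* of a gradient $g$. Cut a random permutation of the coordinates into $\lceil n/s\rceil$ blocks $B$ of size at most $s$. Draw independent uniform signs $\eta_i$, call the oracle along each $v_B=\sum_{i\in B}\eta_ie_i$, and put
$$
u=\sum_B\langle g,v_B\rangle v_B,\qquad X=\sum_B\langle g,v_B\rangle^2 .
$$
Then $\langle g,u\rangle=X$ and $\|u\|_2^2\le sX$.

A *batch* consists of an odd number $r$ of independent sketches. It returns their coordinate-wise median $\bar u$, together with the pair $(u,X)$ having the $\lceil r/24\rceil$-th largest value of $X$.

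**Lemma 1.** *Each $\bar u_i-g_i$ is symmetrically distributed. With probability at least $1-(n+2)\exp(-r/1152)$,*
$$
\|\bar u-g\|_\infty\le\sigma:=2\sqrt{s/n}\,\|g\|_2,\qquad \tfrac12\|g\|_2^2\le X\le48\|g\|_2^2. \tag{3}
$$

All proofs are given in the Appendix. Section 4 shows that accuracy $\varepsilon$ is reached with
$$
\tilde O\big(nK_1^{1/3}\big)\quad\text{calls for }s=1,\ K_1\le n^3, \tag{4}
$$
$$
\tilde O\Big(\frac ns K_2^{1/3}+\min\{K_2,\sqrt{nK_2}\}\Big)\quad\text{calls for any }s,\ \psi_i\equiv0,\ K_2\le n^3. \tag{5}
$$

## 3. A. S. Nemirovski's problem and arithmetic cost

Section 3 of [1] discusses Nemirovski's question of whether order $K_2^{1/3}$ gradients suffice on the 1-norm ball. It proposes comparing methods by their arithmetic cost. The question about gradients was answered, up to logarithms, in [6, 7]. The table gives both costs for the unconstrained problem, with logarithms omitted and a gradient counted as $n$ partial derivatives.

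| Method | Nonzeros per direction | Calls | Operations outside the oracle |
|---|---|---|---|
| ACDS [1] | $n$ | $\sqrt{nK_2}$ | $n^{3/2}K_2^{1/2}$ |
| Non-accelerated search [3] | $n$ | $K_2$ | $nK_2$ |
| Accelerated coordinate descent [4, 5] | $1$ | $nK_1^{1/2}$ | $nK_1^{1/2}$ |
| Steiner-point method [6] | $1$ | $nK_2^{1/3}$ | polynomially many linear programs |
| Formula (4) | $1$ | $nK_1^{1/3}$ | $nK_1^{1/3}$ |
| Formula (5) | $s$ | $nK_2^{1/3}/s+\min\{K_2,\sqrt{nK_2}\}$ | $nK_2^{1/3}$ |

Formula (4) contains the smaller constant $L_1$, and it also holds on the ball (Corollary 1). For that class, deterministic methods need order $K_1^{1/2}$ full gradients, up to a logarithm, when the dimension is at least of this order [16]. So (4) cannot be obtained by simulating such a method with partial derivatives.

As usual for coordinate methods, the gain is a gain in time when a partial derivative is about $n$ times cheaper than a gradient. For example, consider the Lasso with a $d\times n$ matrix whose columns have Euclidean norm at most one. Maintaining the residual gives expected total time $\tilde O(nd(R^2/\varepsilon)^{1/3})$ in the range of (4).

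## 4. Justification of formulas (4) and (5)

For $\beta>0$ define the prox-function and its Bregman divergence by
$$
d(x)=\sum_ih(x_i),\qquad h(t)=(\beta+|t|)\ln(1+|t|/\beta)-|t|,
$$
$$
V_z(u)=d(u)-d(z)-\langle\nabla d(z),u-z\rangle .
$$
Note that $h(t)\le|t|\ln(1+|t|/\beta)$. The mirror step
$$
\operatorname{Mirr}(z,v)=\arg\min_u\{\langle v,u\rangle+V_z(u)\}
$$
has coordinates $\beta\operatorname{sign}(\theta_i)(\exp|\theta_i|-1)$, where $\theta_i=h'(z_i)-v_i$. The *local norm* at $z$ is given by
$$
w_i=\beta+|z_i|,\qquad \|v\|_w^2=\sum_iw_iv_i^2 .
$$

**Algorithm 1.** Start with $y=z=0$ and $k=0$. Repeat the following $N$ times and return $y$.

1. Put $A=k(k+1)/16$, $\ \alpha=(k+1)/8$, $\ A'=A+\alpha$, and $x=(Ay+\alpha z)/A'$.
2. Call a procedure Grad, described below. It returns a point $y^+$, a vector $\tilde g$, and numbers $b$ and $\gamma\ge0$.
3. Make one of three updates.
   - If $\gamma\le1$, set $y\leftarrow y^+$, $\ z\leftarrow\operatorname{Mirr}(z,\alpha\tilde g)$, $\ k\leftarrow k+1$.
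   - If $\gamma>1$ and $b\ge1/2$, set only $y\leftarrow y^+$.
   - If $\gamma>1$ and $b<1/2$, set only $z\leftarrow\operatorname{Mirr}(z,\alpha\tilde g/\gamma)$.

Iterations with $\gamma>1$ are called *exceptional*. Both versions of Grad use the following subroutine.

**Lemma 2.** *Let $L_1\le1$, $S\subseteq\{1,\dots,n\}$ and $W=\sum_{i\in S}(1+w_i)$. There is a randomized procedure $\operatorname{Prox}(x,w,S)$ that uses $O(W\ln(2+W))$ partial derivatives in expectation. It returns a point $\hat y$, equal to $x$ outside $S$, and numbers $g_i\in\partial_if(\hat y)+\partial\psi_i(\hat y_i)$ for $i\in S$, such that*
$$
G:=\sum_{i\in S}w_ig_i^2\le2\sum_{i\in S}g_i(x_i-\hat y_i). \tag{6}
$$

**Coordinate version of Grad.** Call Prox with $S=\{1,\dots,n\}$ and return
$$
y^+=\hat y,\qquad\tilde g=g,\qquad b=A\langle g,y-\hat y\rangle,\qquad\gamma=\alpha\|g\|_w .
$$

**Theorem 1.** *Let $1\le p\le2$, $\|x^*\|_p\le R$ and $N\ge2$. Put*
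$$
\ell=\min\{1/(p-1),\ \ln(1+N)\},\qquad\rho=R(4\ell/N)^{1/p}.
$$
*Apply the coordinate version of Algorithm 1, with $\beta=1$, to $F(\rho\,\cdot)/(L_1\rho^2)$. With probability one, its output satisfies*
$$
F(\rho y)-F^*\le\frac{256\,\ell^{2/p}L_1R^2}{N^{1+2/p}} .
$$
*The expected number of partial derivatives is $O(N(n+N)\ln(n+N))$. The expected number of operations is the same up to a logarithm, and the memory is $O(n)$.*

For $p=1$ this gives (4). Box constraints are covered by the $\psi_i$. The 1-norm ball needs an additional bisection.

**Corollary 1.** *If $4\le K_1\le n^3$, a feasible $\varepsilon$-solution of $\min\{f(x):\|x\|_1\le R\}$ can be found with $\tilde O(nK_1^{1/3})$ partial derivatives and operations in expectation.*

**Sparse version of Grad.** Here $\psi_i\equiv0$, and $f$ is scaled so that $L_2=1/4$. If $\sum_iw_i>N$, stop the algorithm and return $y$. Otherwise proceed as follows.

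1. Call Prox with $S=\{i:w_i>Ns/n\}$. Write $g=\nabla f(\hat y)$. Its entries in $S$ and the number $G$ are now known.
2. Take a batch $(\bar u,u,X)$ for $g$. Choose $j$ maximizing $|\bar u_j|$ and query $g_j$.
3. Put $y^+=\hat y-4u/s$ if $X/s\ge g_j^2$, and $y^+=\hat y-4g_je_j$ otherwise.
4. Compute $\langle g,y-\hat y\rangle$ with $\lceil n/s\rceil$ calls, and put
$$
q=X/s+g_j^2,\qquad b=A\big(\langle g,y-\hat y\rangle+q\big),\qquad\gamma^2=\alpha^2\big(G+2g_j^2+24NsX/n\big).
$$
5. Take a fresh batch. Let $\tilde g$ equal $g$ on $S$ and the median of this batch outside $S$.

**Theorem 2.** *Let $\psi_i\equiv0$, $\|x^*\|_1\le R$, $2\le K_2\le n^3$ and $1\le s\le n$. With the parameters given in the proof, Algorithm 1 finds an $\varepsilon$-solution with probability at least $3/4$. The expected number of calls to the $s$-sparse oracle is bounded by (5). The expected number of operations is $\tilde O(nK_2^{1/3})$, and the memory is $\tilde O(n)$.*

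In particular, $s=\lceil\sqrt n/K_2^{1/6}\rceil$ already gives the call count of ACDS. For $K_2\ge n$, this sparsity is at most $\lceil n^{1/3}\rceil$. The operation count is then smaller than that of ACDS by the factor $n^{1/2}K_2^{1/6}\ge n^{2/3}$, up to logarithms.

Both theorems rest on two lemmas.

**Lemma 3.** *If $\|v\|_\infty\le1$ and $z'=\operatorname{Mirr}(z,v)$, then for every $u$*
$$
V_{z'}(u)-V_z(u)\le-\langle v,z-u\rangle+\|v\|_w^2. \tag{7}
$$
*Moreover, for all $z$ and $u$,*
$$
\sum_iw_i\le2\big(n\beta+\|u\|_1+V_z(u)\big). \tag{8}
$$

Define the potential $\Phi=A(F(y)-F^*)+V_z(x^*)$. Products with $A=0$ are understood to be zero.

**Lemma 4.** *Suppose that the output of Grad and some vector $g$ satisfy*

- *(a)* $\ b\le A(F(y)-F(y^+))$;
- *(b)* $\ \alpha\langle g,z-x^*\rangle\ge\alpha(F(y^+)-F^*)+2\gamma^2-b$;
- *(c)* $\ \alpha\max\{\|\tilde g\|_\infty,\|\tilde g\|_w\}\le\gamma$.

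*Let $\lambda$ equal $\alpha$, $0$ and $\alpha/\gamma$ for the three updates, respectively. Then the potential after the iteration satisfies*
$$
\Phi'\le\Phi-\tfrac12\mathbf 1\{\gamma>1\}-\lambda\langle\tilde g-g,z-x^*\rangle .
$$

## 5. Lower bounds

In this section $\psi_i\equiv0$. Call coordinate $i$ *detected* once a call $(x,v)$ has been made with $v_i\,\partial_if(x)\ne0$. Call a method *zero-respecting* if, almost surely, its query points and its output vanish on the coordinates not yet detected. This adapts the notion of [17] to directional derivatives. The class contains the usual randomized, cyclic, greedy and accelerated coordinate descents.

**Theorem 3.** *Let $1\le p\le2$ and $288<K_2\le n^{1+2/p}$. Suppose that a zero-respecting method with the $s$-sparse oracle finds an $\varepsilon$-solution with probability at least $3/4$ for every $L_2$-smooth convex quadratic having a minimizer with $\|x^*\|_p\le R$. Then, on one of these functions, its expected number of calls is at least*
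$$
\frac n{16s}\Big(\frac{K_2}{288}\Big)^{p/(p+2)} .
$$

The method of Theorem 1 is zero-respecting. Its exponent $1+2/p$ is therefore optimal in this class for every $p\in[1,2]$.

**Corollary 2.** *Let $p=1$ and $\max\{n,289\}\le K_2\le n^3$. Among zero-respecting methods with the $s$-sparse oracle and success probability $3/4$, the least worst-case expected number of calls is*
$$
\tilde\Theta\big(nK_2^{1/3}/s+\sqrt{nK_2}\big).
$$
*The second term is a lower bound for arbitrary methods as well.*

The restriction on methods in Theorem 3 cannot be dropped in very high dimension, as the next statement shows. Its method builds a new dense point for each call, so it does not improve the arithmetic cost.

**Proposition.** *For $p=1$ and $K_2\ge1$, an unrestricted method attains expected error $\varepsilon$ with $n+O(K_2^2\ln^2n)$ partial derivatives.*

## 6. Conclusion

The gain of non-Euclidean directional search does not require dense directions. For $n\le K_2\le n^3$, about $\sqrt n/K_2^{1/6}$ nonzero entries suffice, and zero-respecting methods need that many up to logarithms. With coordinate directions, the same scheme converges with exponent 3 in the number of passes.

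The results are theoretical, and the constants and logarithms have not been optimized. Two questions are left open. One is whether the first term in Corollary 2 is necessary for unrestricted methods. The other is whether sparse directions with $s>1$ give the same gain under coordinate-wise smoothness alone.

## Appendix

**Proof of Lemma 1.** Assume $g\ne0$, since otherwise the claim is trivial. In one sketch,
$$
u_i-g_i=\eta_i\sum_{j\in B\setminus\{i\}}\eta_jg_j,
$$
where $B$ is the block containing $i$. This variable is symmetric, and so is the median of an odd number of independent copies.

Two coordinates share a block with probability at most $(s-1)/(n-1)\le s/n$. Hence $\mathbb E(u_i-g_i)^2\le\sigma^2/4$ and $\mathbb P(|u_i-g_i|>\sigma)\le1/4$. By Hoeffding's inequality, $\mathbb P(|\bar u_i-g_i|>\sigma)\le\exp(-r/8)$.

Given the partition, $\mathbb E\langle g,v_B\rangle^2=\|g_B\|_2^2$ and $\mathbb E\langle g,v_B\rangle^4\le3\|g_B\|_2^4$. So one sketch has $\mathbb EX=\|g\|_2^2$ and $\mathbb EX^2\le3\|g\|_2^4$. The Paley–Zygmund and Markov inequalities give
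$$
\mathbb P\big(X\ge\tfrac12\|g\|_2^2\big)\ge\tfrac1{12},\qquad\mathbb P\big(X>48\|g\|_2^2\big)\le\tfrac1{48}.
$$
By Hoeffding's inequality, the first event occurs in at least $r/24$ sketches and the second in fewer than $r/24$, except with probability $2\exp(-r/1152)$. A union bound completes the proof. ∎

**Proof of Lemma 2.** If $S$ is empty, return $x$. Otherwise freeze the coordinates outside $S$ and regard all vectors as elements of $\mathbb R^S$. Division by $w$ is coordinate-wise. Put
$$
|v|^2=\sum_i\frac{v_i^2}{w_i},\qquad\chi_i(t)=\psi_i(t)+\frac{(t-x_i)^2}{2w_i},\qquad P(u)=f(u)+\sum_i\chi_i(u_i).
$$
The norm $|\cdot|$ is Euclidean, with dual norm $\|\cdot\|_w$. In this norm $P$ is 1-strongly convex. Also $f$ is $W$-smooth, by (2) and $\|v\|_1^2\le W|v|^2$. Let $\bar y$ minimize $P$, and put $D=|x-\bar y|$ and $\delta(u)=P(u)-P(\bar y)$.

The proximal gradient map
$$
T(u)=\arg\min_v\Big\{\langle\nabla f(u),v\rangle+\tfrac W2|v-u|^2+\sum_i\chi_i(v_i)\Big\}
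$$
costs $|S|\le W$ partial derivatives. For all $v$ it satisfies the standard inequality
$$
P(T(u))\le P(v)+\tfrac W2\big(|v-u|^2-|v-T(u)|^2\big). \tag{9}
$$
Start from $u=T(x)$. By (9), $\delta(u)\le WD^2/2$.

*Coordinate steps.* Choose $i$ with probability $(1+w_i)/W$ and replace $u_i$ by the minimizer of
$$
\partial_if(u)(t-u_i)+\tfrac12(t-u_i)^2+\chi_i(t).
$$
Compare this minimizer with $t=u_i+\tau(\bar y_i-u_i)$, where $\tau=1/(1+w_i)$. Since $\tau(1-\tau)/w_i=\tau^2$, the strong convexity of $\chi_i$ cancels the quadratic term. Hence $P$ decreases by at least
$$
\tau\big[\partial_if(u)(u_i-\bar y_i)+\chi_i(u_i)-\chi_i(\bar y_i)\big].
$$
Averaging over $i$ and using the convexity of $f$ shows that the expected decrease is at least $\delta(u)/W$.

*Stopping test.* After every round of $\lceil W\ln(18W^2)\rceil$ steps, compute
$$
\hat y=T(u),\qquad\zeta=\nabla f(\hat y)-\nabla f(u)-W(\hat y-u)/w,\qquad g=\zeta+(x-\hat y)/w .
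$$
The optimality condition for $T(u)$ gives $g_i\in\partial_if(\hat y)+\partial\psi_i(\hat y_i)$. Stop if (6) holds, and otherwise continue from $u$.

Expanding the square shows that (6) is equivalent to $\|\zeta\|_w\le|x-\hat y|$. By (9) with $v=u$ and by strong convexity,
$$
\|\zeta\|_w\le2W|\hat y-u|\le\sqrt{8W\delta(u)},\qquad|x-\hat y|\ge D-\sqrt{2\delta(u)} .
$$
So the test succeeds whenever $18W\delta(u)\le D^2$. If $D=0$, this holds from the start. Otherwise, by Markov's inequality, it fails after $j$ rounds with probability at most $9W^2(18W^2)^{-j}\le2^{-j}$. The expected number of rounds is therefore at most two. ∎

**Proof of Lemma 3.** The conjugate of $h$ is $h^*(t)=\beta(\exp|t|-1-|t|)$. With $\theta=\nabla d(z)$,
$$
V_z(u)=d(u)+\sum_ih^*(\theta_i)-\langle\theta,u\rangle .
$$
The mirror step replaces $\theta$ by $\theta-v$. We have $(h^*)'(\theta_i)=z_i$ and $(h^*)''(\theta_i+t)\le w_i\exp|t|$. Hence, for $|v_i|\le1$,
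$$
h^*(\theta_i-v_i)-h^*(\theta_i)+z_iv_i\le w_i(\exp|v_i|-1-|v_i|)\le w_iv_i^2 .
$$
Summation gives (7).

Next put $a_i=\beta+|u_i|$. Since $\theta_iu_i\le|u_i|\ln(w_i/\beta)$, the $i$-th term of $V_z(u)$ is at least $w_i-a_i-a_i\ln(w_i/a_i)$. As $\ln t\le t/2$, this is at least $w_i/2-a_i$. Summation gives (8). ∎

**Proof of Lemma 4.** Write $\Delta^+=F(y^+)-F^*\ge0$ and $E=\langle\tilde g-g,z-x^*\rangle$. By (c), inequality (7) applies to both mirror steps.

In the first update $A$ becomes $A'$. By (a), (7), (c) and then (b),
$$
\Phi'-\Phi\le\alpha\Delta^+-b-\alpha\langle g,z-x^*\rangle+\gamma^2-\alpha E\le-\alpha E .
$$
In the second update, (a) gives $\Phi'-\Phi\le-b\le-1/2$. In the third, (7), (b) and (c) give
$$
\Phi'-\Phi\le-\frac{2\gamma^2-b}\gamma+1-\frac\alpha\gamma E\le-\frac12-\frac\alpha\gamma E .\qquad∎
$$

The proofs of both theorems use the inequality $A'\ge4\alpha^2$. They also use the following identity, which is a consequence of $A'x=Ay+\alpha z$:
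$$
\alpha\langle g,z-x^*\rangle=\alpha\langle g,\hat y-x^*\rangle+A'\langle g,x-\hat y\rangle-A\langle g,y-\hat y\rangle. \tag{10}
$$

**Proof of Theorem 1.** In the scaled problem, $L_1=1$ and $\|x^*\|_p^p\le N/(4\ell)$, where $\ell\ge1$. For $0<t\le N$ we have $\ln(1+t)\le t^{p-1}\ln(1+N)$. If $p>1$, we also have $\ln(1+t)\le t^{p-1}/(p-1)$. So the initial potential is
$$
d(x^*)\le\ell\|x^*\|_p^p\le N/4 .
$$

Since $g\in\partial F(\hat y)$, condition (a) holds and $\langle g,\hat y-x^*\rangle\ge F(\hat y)-F^*$. By (6), $A'\langle g,x-\hat y\rangle\ge2\gamma^2$, so (10) gives (b). Condition (c) holds because all $w_i\ge1$.

By Lemma 4 with $\tilde g=g$, the potential never increases, and there are at most $N/2$ exceptional iterations. At the end, $k\ge N/2$ and $A\ge N^2/64$. The scaled error is therefore at most $16/N$. Multiplying by $L_1\rho^2$ gives the stated bound.

Finally, $\|x^*\|_1\le n+\|x^*\|_p^p\le n+N/4$. So (8) gives $W\le5n+N$ at every iteration, and Lemma 2 bounds the cost. Each coordinate step changes one entry of the query point. ∎

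**Proof of Corollary 1.** Write $L=L_1$. Let $x^*$ be a constrained minimizer, with value $f^*$, and put $\mu^*=\|\nabla f(x^*)\|_\infty$. The optimality conditions give
$$
f(x)+\mu^*(\|x\|_1-R)\ge f^*\quad\text{for all }x. \tag{11}
$$
Put $\mu_0=\|\nabla f(0)\|_\infty$ and $\mu_1=\max\{0,\mu_0-2LR\}$. Then $|\mu_0-\mu^*|\le LR$. For $\mu\in[\mu_1,\mu_0]$ define
$$
F_\mu(x)=f(x)+\mu(\|x\|_1-R)+\tfrac L2(\|x\|_1-R)_+^2 .
$$
We have $F_\mu(x^*)\le f^*$. By (11) and $\mu^*-\mu\le3LR$, the set $\{F_\mu\le f^*\}$ lies in the 1-norm ball of radius $7R$.

Substitute $x=x'-x''$ with $x',x''\ge0$, and replace $\|x\|_1$ by $\sum_i(x_i'+x_i'')$. The penalty is nondecreasing, so this gives a majorant of $F_\mu$ with the same minimum. The new problem has the form (1), with $2n$ variables and coordinate constant $2L$. Theorem 1 therefore finds a point $x_\mu$ with $F_\mu(x_\mu)\le\min F_\mu+\varepsilon/2$ at cost $\tilde O(nK_1^{1/3})$. For $\mu=\mu_0$, take the exact minimizer $x_{\mu_0}=0$. In all cases
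$$
f(x_\mu)\le f^*+\varepsilon/2-\mu(\|x_\mu\|_1-R). \tag{12}
$$

If $\mu_1=0$ and $x_{\mu_1}$ is feasible, return it. If $\mu_1>0$, then $x_{\mu_1}$ is infeasible, for the following reason. In this case $\mu^*-\mu_1\ge LR$, so $F_{\mu_1}\ge f^*$ on the ball by (11). On the other hand, a descent step of length $R/2$ from $x^*$, along a coordinate with $|\partial_jf(x^*)|=\mu^*$, gives
$$
\min F_{\mu_1}\le f^*-LR^2/4<f^*-\varepsilon/2 .
$$

In the remaining cases, $O(\ln K_1)$ bisection steps produce $\mu_-<\mu_+$ with
$$
\|x_{\mu_-}\|_1>R\ge\|x_{\mu_+}\|_1,\qquad(\mu_+-\mu_-)R\le\varepsilon/2 .
$$
Average these two points with the weights for which the average of their norms equals $R$. The result is feasible. By (12) and convexity, its error is at most $\varepsilon/2+(\mu_+-\mu_-)R\le\varepsilon$. ∎

**Proof of Theorem 2.** *Parameters.* Put
$$
m=(2K_2)^{1/3},\qquad\Theta=m\ln(1+n),\qquad N=\lceil32\Theta\rceil,\qquad\bar s=\max\Big\{\sqrt{\frac n{12N}},\ \frac n{144N^2}\Big\}.
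$$
If $n<12N$, use Theorem 1 instead. In this case $n=\tilde O(K_2^{1/3})$, so its cost $\tilde O(nK_2^{1/3})$ is within (5).

Otherwise $\bar s\ge1$. Replace $s$ by $\min\{s,\lfloor\bar s\rfloor\}$. Choose an odd $r=O(\ln n)$ with $2N(n+2)\exp(-r/1152)\le1/8$. Put $\rho=R/m$, and apply the sparse version with $\beta=m/n$ to $f(\rho\,\cdot)/(4L_2\rho^2)$. In the scaled problem,
$$
L_2=1/4,\qquad\|x^*\|_1\le m,\qquad d(x^*)\le\Theta .
$$

*Conditions of Lemma 4.* Consider an iteration in which the first batch satisfies (3) and $\|\tilde g-g\|_\infty\le\sigma$. By smoothness,
$$
f(\hat y)-f(y^+)\ge2\max\{X/s,\ g_j^2\}\ge q .
$$
Together with convexity, this gives (a).

For (c), note that $\sigma^2\le8sX/n$ and $\|g\|_\infty\le|g_j|+2\sigma$. Also $N\ge6$, $\sum_iw_i\le N$, and $w_i\le Ns/n$ outside $S$. Therefore
$$
\|\tilde g\|_\infty^2\le2g_j^2+18\sigma^2\le2g_j^2+3N\sigma^2,
$$
$$
\|\tilde g\|_w^2\le G+\frac{2Ns}n\|g\|_2^2+2N\sigma^2\le G+3N\sigma^2 .
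$$
Both right-hand sides are at most $\gamma^2/\alpha^2$.

For (b), use $\nabla f(x^*)=0$ and the standard inequality [18, Theorem 2.1.5]
$$
\langle g,\hat y-x^*\rangle\ge f(\hat y)-F^*+\|g\|_2^2/(2L_2).
$$
With $\Delta^+=f(y^+)-F^*$, it yields $\langle g,\hat y-x^*\rangle\ge\Delta^++q+X/24$. Substituting this and (6) into (10) gives
$$
\begin{aligned}
\alpha\langle g,z-x^*\rangle&\ge\alpha\Delta^+-b+A'(G/2+q)+\alpha X/24\\
&\ge\alpha\Delta^+-b+\alpha^2(2G+4g_j^2)+X\Big(\frac{4\alpha^2}s+\frac\alpha{24}\Big).
\end{aligned}
$$
It remains to check that the last bracket is at least $48\alpha^2Ns/n$. Since $s\le\bar s$, one of two cases holds. If $12Ns^2\le n$, the first term of the bracket suffices. If $144N^2s\le n$, the second suffices, because $\alpha\le N/8$.

*Probability of success.* For the analysis, modify the process in two ways. Stop it if a first batch violates (3). Replace by zero every entry of $\tilde g-g$ that exceeds $\sigma$ in absolute value. By Lemma 1, with probability at least $7/8$ neither modification ever takes effect.

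In the modified process, Lemma 4 applies to every completed iteration. Condition on everything before the second batch. Then $\lambda$, $z$ and $\sigma$ are fixed, while each entry of $\tilde g-g$ is bounded and symmetric, and so has mean zero. Consequently
$$
M=\Phi+\tfrac12(\text{number of exceptional iterations so far}),
$$
held constant after stopping, is a nonnegative supermartingale with initial value at most $\Theta$. By Ville's maximal inequality, $M<8\Theta$ throughout with probability at least $7/8$.

With probability at least $3/4$ both events occur. Then (8) gives $\sum_iw_i\le4m+16\Theta<N$, so the algorithm does not stop early. There are fewer than $16\Theta$ exceptional iterations, so at the end $k\ge16\Theta$ and $A\ge16\Theta^2$. The scaled error is at most $1/(2\Theta)\le1/(2m)$. The original error is thus at most $2L_2R^2/m^3=\varepsilon$.

*Cost.* At every iteration $|S|\le n/s$. Hence $W\le n/s+N\le2n/s$, where the last step uses $n/\bar s\ge N$. An iteration therefore takes $\tilde O(n/s)$ calls and $\tilde O(n)$ operations in expectation. If $s$ was reduced to $\lfloor\bar s\rfloor$, then
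$$
Nn/s=O\big(\min\{\sqrt n\,N^{3/2},\ N^3\}\big)=\tilde O\big(\min\{\sqrt{nK_2},\ K_2\}\big).
$$
This proves (5). ∎

**Proof of Theorem 3.** The hard function is Nesterov's chain [18], placed on random coordinates. Let $T\ge1$ be the largest integer with $288T^{1+2/p}<K_2$. Put $J=2T+1$, so that $J\le n$, and put $a=RJ^{-1/p}$. Choose distinct indices $i_1,\dots,i_J$ uniformly at random and define
$$
f(x)=\frac{L_2}8\Big[(x_{i_1}-a)^2+\sum_{t=1}^{J-1}(x_{i_t}-x_{i_{t+1}})^2+x_{i_J}^2\Big].
$$
This function is $L_2$-smooth. It has a minimizer with entries $x^*_{i_t}=a(1-t/(J+1))$ and zeros elsewhere. Thus $\|x^*\|_p\le R$ and $F^*=L_2a^2/(16(T+1))$.

If $x_{i_{T+1}}=0$, the Cauchy–Schwarz inequality gives $f(x)\ge L_2a^2/(8(T+1))$. Hence
$$
f(x)-F^*\ge\frac{L_2R^2}{288\,T^{1+2/p}}>\varepsilon .
$$
A successful run must therefore detect $i_{T+1}$.

At a point supported on $i_1,\dots,i_t$, the gradient is supported on $i_1,\dots,i_{t+1}$. So coordinates are detected one at a time and in order. Let *stage $t$* consist of the calls made while exactly $t$ coordinates are detected.

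Fix the random seed of the method and the indices $i_1,\dots,i_t$, where $0\le t\le T$. Until $i_{t+1}$ is detected, the answers do not depend on it, so the calls form a fixed sequence. The index $i_{t+1}$ is uniform among $n-t\ge n/2$ coordinates, and each direction meets at most $s$ of them. Hence stage $t$ is completed within $n/(4s)$ calls with probability at most $1/2$.

Since the stage is completed with probability at least $3/4$, its expected length is at least $n/(16s)$. Sum over the $T+1\ge(K_2/288)^{p/(p+2)}$ stages, and fix indices for which the expected total is at least its average. ∎

**Proof of Corollary 2.** *Lower bound.* Theorem 3 gives the first term. For the second, use Theorem 2.1 of [2]. It concerns $L$-smooth convex quadratics on $\mathbb R^\nu$ with a minimizer of Euclidean norm at most $R_2$, where $\varepsilon\le LR_2^2/32$. It states that any randomized method with success probability $2/3$ needs a budget of at least
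$$
\frac\nu{4096}\min\big\{\nu,\sqrt{LR_2^2/\varepsilon}\big\}
$$
function values.

Take $\nu=\min\{n,\lfloor K_2/32\rfloor\}\ge n/64$ and $R_2=R/\sqrt\nu$, and add $n-\nu$ unused variables. A directional derivative of a quadratic is determined by two values. Truncating a method at 12 times its expected cost lowers the success probability from $3/4$ to no less than $2/3$. This gives the bound $\Omega(\sqrt{nK_2})$.

*Upper bound.* The procedure Prox and the coordinate version are already zero-respecting. In the sparse version, maintain a set $U$, initially containing all coordinates.

After each call to Prox, split $U$ into at most $\lceil n/s\rceil$ groups of size at most $s$. Query $g$ along a Gaussian vector supported on each group. Almost surely, the answer is nonzero exactly when $g$ is nonzero on that group. Halve such groups recursively, and delete from $U$ every coordinate found to have $g_i\ne0$. Over the whole run this costs $O(Nn/s+n\ln(2s))$ calls, which is within the claimed bound because $K_2\ge n$.

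Now $g$ vanishes on $U$, and all coordinates outside $U$ are detected. Set the entries of $u$ and $\tilde g$ in $U$ to zero. The method becomes zero-respecting. The product $\langle g,u\rangle$ is unchanged, $\|u\|_2$ does not increase, and $\tilde g-g$ vanishes on $U$. So the proof of Theorem 2 still applies. ∎

**Proof of the Proposition.** Compute $\nabla f(0)$ with $n$ calls. Its Euclidean norm is at most $L_2R$. Given $x$ with $0<\|x\|_1\le R$, draw independently an index $i$ with probability $|x_i|/\|x\|_1$, a uniform $t\in[0,1]$, and a standard Gaussian vector $v$. For $\tau>0$ put
$$
H=\frac{\partial_if(tx+\tau v)-\partial_if(tx-\tau v)}{2\tau},\qquad\hat g=\nabla f(0)+\|x\|_1\operatorname{sign}(x_i)\,Hv .
$$
At $x=0$ put $\hat g=\nabla f(0)$.

Let $f_\tau(x)=\mathbb Ef(x+\tau v)$. Gaussian integration by parts gives $\mathbb E[Hv\mid i,t]=\nabla^2f_\tau(tx)e_i$. Hence
$$
\mathbb E\hat g=\nabla f(0)+\nabla f_\tau(x)-\nabla f_\tau(0),
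$$
which is within $2L_2\tau\sqrt n$ of $\nabla f(x)$.

As a function of $v$, the quantity $H$ is odd and $L_2$-Lipschitz. Gaussian concentration gives $\mathbb EH^4=O(L_2^4)$ and $\mathbb E\|v\|_\infty^4=O(\ln^2n)$. Therefore $\mathbb E\|\hat g\|_\infty^2\le\Lambda^2$ with $\Lambda^2=O(L_2^2R^2\ln n)$.

Run entropic stochastic mirror descent [19] on the ball with these estimates. After $Q$ steps its expected error is $O(R\Lambda\sqrt{\ln n/Q})$, plus at most $2R$ times the bias. Take $\tau$ small and $Q=O(K_2^2\ln^2n)$. ∎
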